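\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
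\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Optimizing quantization for minimax recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax error for recovering a structured signal from $M$ noisy linear measurements quantized to $Q$ levels, when both the quantizers and the decoder are optimized. For Gaussian noise of variance $\nu>0$, it equals the minimax error for denoising the signal at noise variance $\nu/((1-e_Q)M)$, where $e_Q$ is the Lloyd-Max distortion. Equality holds up to factors $1\pm\delta$ in the error and in $M$, and a term exponentially small in $M$. It holds in every dimension, for every subset $K$ of the unit ball and every isotropic ensemble with bounded marginal moments of some order above two, once $M$ is large compared with the metric entropy of $K$ at a fixed scale. The lower bound allows each quantizer to depend on all earlier outputs, and the Lloyd-Max quantizer attains it with one round of feedback. We also treat regular non-Gaussian noise, regression over bounded equicontinuous classes, fixed quantizers (for Gaussian matrices and unit norm signals), and deterministic matrices with a robust restricted isometry property (for star-shaped $K$). The decoders need not be computationally efficient.
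\end{abstract}

\section{Introduction}

A signal $\bx$ in a known set $K$ is observed through the quantized measurements
\begin{equation}\label{model}
y_i=f_i\big(\ip{\bphi_i}{\bx}+\zeta_i\big),\qquad i=1,\dots,M,
\end{equation}
where $\zeta_i$ is noise and each $f_i$ takes at most $Q$ values. The set $K$ may describe sparse vectors, low-rank matrices or a class of functions. One would like to know how to choose the $f_i$, and how much is then lost to quantization.

These questions are well studied when the decoder is the $K$-Lasso, that is, least squares over $K$. For Gaussian $\bphi_i$, Plan and Vershynin \cite{PV} showed that a non-linearity affects this decoder like a scaling factor $\mu$ and additive noise. Gu, Tu, Shi, Case, Needell and Plan \cite{Gu} optimized the quantizer subject to $\mu=1$, and pointed out that their choice does not depend on $K$; see also \cite{TAH,SL}. Later work gives error bounds, up to constant or logarithmic factors, for other ensembles \cite{DM} and other decoders \cite{CY}.

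For the best possible decoder, exact answers are known in special cases. For one real parameter, the Fisher information is maximized by quantizing the score \cite{VTS}. Kipnis and Duchi \cite{KD} proved that one bit costs a factor $\pi/2$ in estimating a Gaussian mean, and that one round of feedback attains this. Fisher information also gives lower bounds in higher dimensions \cite{BHO}. With Gaussian matrices, the optimal error is known for signals with independent coordinates \cite{Barbier} and, without quantization, for sparse signals \cite{SC}. For smooth functions there are exact constants \cite{Efr}, and regression is equivalent to white noise in the sense of Le Cam when the smoothness exceeds $1/2$ \cite{BL,GN}. Such equivalences can fail at smoothness $1/2$ \cite{BZ}.

In this letter we give an answer for an arbitrary bounded set $K$. Assume that the noise is regular, that the ensemble satisfies a Lindeberg-type condition, and that $M$ is large compared with the metric entropy of $K$ at a fixed scale. Theorem \ref{main} shows that
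\[
\text{optimal error from $M$ quantized measurements}\;\approx\;\text{optimal error from }\ \bx+\bg/\sqrt{J_QM},
\]
where $\bg$ is a standard Gaussian vector and $J_Q$ is the largest Fisher information of a $Q$-level quantizer of the noise. The approximation is multiplicative, apart from an exponentially small term, and it is uniform in $K$ and in the dimension. Thus the independence from $K$ observed in \cite{Gu} persists for optimal decoders, and extends to independence from the ensemble. To our knowledge, the result is new in this generality even without quantization.

The proof combines the classical expansion of mutual information for weak inputs \cite{PM} with the I-MMSE identity \cite{GSV}. These two tools also underlie channel universality in low-rank estimation \cite{DAM,KXZ}, and the device of adding one measurement at a time appears in \cite{RP}. Our point is that each error term is a small multiple of the \emph{current} Bayes error. It can therefore be absorbed by a small change in the noise level, whatever the dimension.

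\section{Preliminaries and Model}

\paragraph{Preliminaries}
Throughout, $K$ is a non-empty subset of the unit ball $B_2$ of a separable Hilbert space, usually $\mathbb{R}^N$. We call $K$ \emph{star-shaped} if $tK\subset K$ for $0\le t\le1$. The least size of a $c$-net in $K$ is $\cN(K,c)$. We write $H$, $I$ and $\KL$ for entropy, mutual information and relative entropy, $g$ for a standard normal variable, and $\E[X;A]$ for $\E[X1_A]$.

\begin{defn}
Let $Y_s=s\bx+B_s$, where $B$ has independent standard Brownian coordinates, and let $Y^s$ be the path up to time $s$. Observing $Y^s$ is equivalent to observing $\bx+\bg/\sqrt s$. The \emph{denoising risk} of $K$ is
\[
G(K,s)=\inf_{\hat\bx}\,\sup_{\bx\in K}\,\E\|\hat\bx(Y^s)-\bx\|^2 .
\]
For $s<0$ we put $G(K,s)=G(K,0)$.
\end{defn}

All priors below have finite support. For a random signal, $\mmse(\bx|\cG)=\E\|\bx-\E[\bx|\cG]\|^2$. A \emph{replica} given $\cG$ is a draw $\bx'$ from the conditional law of $\bx$, made with fresh randomness. It satisfies $\E\|\bx-\bx'\|^2=2\mmse(\bx|\cG)$.

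\begin{thm}[\cite{GSV,PP}]\label{immse}
Let $\bx$ take finitely many values, let $(\bx,\cF)$ be independent of $B$, and put $u(s)=\mmse(\bx|\cF,Y^s)$. Then
\[
2H(\bx|\cF,Y^s)=\int_s^\infty u(t)\,dt,\qquad u'(s)=-\E\tr\big(\Cov(\bx|\cF,Y^s)^2\big).
\]
\end{thm}

We also use the minimax theorem: in a dominated experiment, the minimax risk over $K$ is the supremum of the Bayes risks of finitely supported priors. This follows from \cite{Fan}, since the decoders with values in $B_2$ form a weakly compact convex set on which each risk is convex and lower semicontinuous. All experiments below are dominated.

\paragraph{Model}
In \eqref{model}, the $\bphi_i$ and $\zeta_i$ are independent copies of $\bphi$ and $\zeta$. The ensemble is \emph{isotropic}, meaning $\E\ip{\bphi}{\bx}^2=\|\bx\|^2$. We allow $\bx\mapsto\ip{\bphi}{\bx}$ to be any linear isometry into the square integrable functions of $\bphi$. This includes regression, where $\bphi$ is a uniform point of $[0,1]^n$ and $\ip{\bphi}{\bx}$ is the value of $\bx\in L^2[0,1]^n$ at that point.

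A \emph{$Q$-level scheme} chooses each $f_i$ among all measurable functions with at most $Q$ values. The choice may depend on $\bphi_1,\dots,\bphi_i$, on $y_1,\dots,y_{i-1}$, and on randomness shared with the decoder. The decoder sees all the $\bphi_i$ and $y_i$. Define
\[
R_Q(K,M)=\inf_{\text{scheme}}\ \inf_{\hat\bx}\ \sup_{\bx\in K}\ \E\|\hat\bx-\bx\|^2 .
\]
For $Q=\infty$, every $f_i$ is the identity.

\begin{defn}
The noise is \emph{regular} if it has a positive density $p$, and there are a constant $C_0$ and a function $\ell$ with $\E|\ell(\zeta)|^3<\infty$, called the score, such that
\begin{equation}\label{regular}
\Big\|\frac{p(\zeta-a)}{p(\zeta)}-1-a\,\ell(\zeta)\Big\|_{L^3}=o(a)\ \text{ as }a\to0,\qquad \KL\big(p(\cdot-a)\,\|\,p\big)\le C_0a^2\ \text{ for all }a .
\end{equation}
\end{defn}

Gaussian noise is regular, with $\ell=-p'/p$. By dominated convergence, so is any noise for which $\log p$ is Lipschitz, such as Laplace, logistic or Cauchy noise. We assume regular noise throughout.

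\begin{defn}
The pair $(K,\bphi)$ is \emph{flat}, with modulus $r(\cdot)>0$, if for every $\eta>0$
\begin{align}
\E\big[\ip{\bphi}{\bh}^2;\ |\ip{\bphi}{\bh'}|>\eta\big]&\le\eta\|\bh\|^2 &&\text{for all }\bh,\bh'\in K-K\text{ of norm at most }r(\eta),\label{F1}\\
\E\big[\ip{\bphi}{\bx}^2;\ |\ip{\bphi}{\bx}|>1/r(\eta)\big]&\le\eta &&\text{for all }\bx\in K.\label{F2}
\end{align}
\end{defn}

There are two main examples. First, suppose that for some $q>2$
\begin{equation}\label{moment}
\E|\ip{\bphi}{\bh}|^q\le L\|\bh\|^q\qquad\text{for all }\bh .
\end{equation}
Then \emph{every} $K\subset B_2$ is flat, with a modulus depending only on $q$ and $L$, by the H\"older and Chebyshev inequalities. This covers Gaussian, Bernoulli, log-concave and many heavy-tailed ensembles. Second, in regression, every uniformly bounded equicontinuous class is flat, because a difference that is small in $L^2$ is then uniformly small.

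The Fisher information of $f(b+\zeta)$ about $b$ is
\[
J_f(b)=\E\big(\E[\ell(\zeta)\,|\,f(b+\zeta)]\big)^2 .
\]
Suppose that $f$ has finitely many cells $A_j$ of positive measure. The cell probabilities $p_j(b)=\int_{A_j}p(z-b)\,dz$ are positive and have the continuous derivatives $\int_{A_j}(\ell p)(z-b)\,dz$. Hence $J_f=\sum_j(p_j')^2/p_j$ is continuous. Put
\[
J_\infty=\E\,\ell(\zeta)^2,\qquad J_Q=J_\infty-\min_{c_1,\dots,c_Q}\E\min_j\big(\ell(\zeta)-c_j\big)^2 .
\]
The minimum is attained \cite{GL}. Let $f^*(z)$ be the point of an optimal set $\{c_j\}$ nearest to $\ell(z)$; for $Q=\infty$ let $f^*$ be the identity. If $f$ has at most $Q$ values, then so does $\E[\ell(\zeta)|f(b+\zeta)]$. Therefore
\begin{equation}\label{JQ}
J_f(b)\le J_Q=J_{f^*}(0)\qquad\text{for every $Q$-level $f$ and every $b$.}
\end{equation}
The score is not constant, so $J_Q>0$ for $Q\ge2$. For $\zeta\sim N(0,\nu)$ we get $J_Q=(1-e_Q)/\nu$, where $e_Q$ is the mean squared error of the optimal $Q$-level (Lloyd-Max) quantizer of $g$.

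\section{Theoretical Results}

\subsection{Optimal quantization for arbitrary signal sets}

\begin{thm}\label{main}
Let the noise be regular, let $(K,\bphi)$ be flat, and let $2\le Q\le\infty$ and $0<\delta<1$. There is a constant $C$, depending only on $\delta$, $Q$, $p$ and the modulus $r(\cdot)$, with the following property. If
\begin{equation}\label{size}
M\ge C\big(1+\log\cN(K,1/C)\big),
\end{equation}
then $R=R_Q(K,M)$ and $J=J_Q$ satisfy
\begin{equation}\label{equiv}
(1-\delta)\,G\big(K,(J+\delta)M\big)-e^{-M/C}\ \le\ R\ \le\ (1+\delta)\,G\big(K,(J-\delta)M\big)+e^{-M/C}.
\end{equation}
If $K$ is also star-shaped, then
\begin{equation}\label{star}
|R_Q(K,M)-G(K,J_QM)|\le\delta\,G(K,J_QM).
\end{equation}
The upper bounds are attained by computing an estimate $\bx_0$ from the signs of an initial block of measurements, and using $f_i(z)=f^*(z-\ip{\bphi_i}{\bx_0})$ for all the others.
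\end{thm}

By Sudakov's inequality, \eqref{size} holds when $M$ is a large multiple of $1+w(K)^2$, where $w(K)=\E\sup_{\bx\in K}\ip{\bg}{\bx}$ is the mean width.

The proof uses three lemmas. The first computes the information in one measurement, uniformly over quantizers.

\begin{lem}\label{one}
Let $C_1=8C_0+4J_\infty$. For every $\eps>0$ and all sufficiently small $\eta>0$, the function $\psi(t)=t^2(\eps+C_11_{\{|t|>\eta\}})$ has the following property. For every measurable $f$, every $b\in\mathbb{R}$ and every square integrable $a$ independent of $\zeta$, the output $y=f(a+\zeta)$ satisfies
\begin{equation}\label{exp1}
\big|2I(a;y)-J_f(b)\Var a\big|\le\E\,\psi(a-b).
\end{equation}
Moreover, let $\cG\subset\cG'$, let $\zeta$ be independent of $(a,\cG')$, and let $f$ and $b$ be $\cG$-measurable. Then
\begin{equation}\label{exp2}
\Big|2I(a;y|\cG)-2I(a;y|\cG')-\E\big[J_f(b)\,(\E[a|\cG']-\E[a|\cG])^2\big]\Big|\le2\,\E\,\psi(a-b).
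\end{equation}
\end{lem}

\begin{proof}
By translating $f$ we may take $b=0$. Let $P_t$ be the law of $f(t+\zeta)$.

Suppose first that $|a|\le\eta$. Let $\lambda$ be any law on $[-\eta,\eta]$, with mean $\alpha$ and second moment $\beta^2$. The mixture $P_\lambda=\int P_t\,d\lambda(t)$ has density $1+U$ with respect to $P_0$, where
\[
U=\E\Big[\int\Big(\frac{p(\zeta-t)}{p(\zeta)}-1\Big)d\lambda(t)\ \Big|\ f(\zeta)\Big].
\]
Conditional expectation contracts $L^3$. So \eqref{regular} gives $\|U-\alpha\,\E[\ell(\zeta)|f(\zeta)]\|_{L^3}=o(1)\beta$ and $\|U\|_{L^3}=O(\beta)$ as $\eta\to0$, uniformly in $f$ and $\lambda$. Since $|(1+v)\log(1+v)-v-v^2/2|\le|v|^3$ for $v\ge-1$, and $\beta\le\eta$,
\[
2\KL(P_\lambda\|P_0)=J_f(0)\,\alpha^2+o(1)\beta^2 .
\]
Apply this to point masses and to the law $\lambda$ of $a$. The identity $I(a;y)=\E\KL(P_a\|P_0)-\KL(P_\lambda\|P_0)$ then gives $|2I(a;y)-J_f(0)\Var a|\le\eps\,\E a^2$ for small $\eta$.

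In general, let $A=\{|a|\le\eta\}$. Let $I_A$, $V_A$, $a_A$ and $P_A$ be the information, the variance and mean of $a$, and the law of $y$, all conditional on $A$. If $\Prob(A)=0$, take $I_A=V_A=a_A=0$ and $P_A=P_0$. On $A^c$, convexity, data processing and \eqref{regular} give $\KL(P_a\|P_A)\le4C_0a^2$. Hence
\begin{align*}
\Prob(A)I_A&\le I(a;y)\le\E\KL(P_a\|P_A)\le\Prob(A)I_A+4C_0\E[a^2;A^c],\\
\Prob(A)V_A&\le\Var a\le\E(a-a_A)^2\le\Prob(A)V_A+4\E[a^2;A^c].
\end{align*}
Together with the bounded case, this proves \eqref{exp1}. For \eqref{exp2}, apply \eqref{exp1} conditionally on $\cG$ and on $\cG'$, subtract, and use the law of total variance.
\end{proof}

The second lemma converts information into error. It trades measurements for observation time of $Y$, one at a time.

\begin{lem}\label{transport}
Let $J\ge0$ and $\eps>0$. Let the support of the prior have diameter at most $d$, where $d^2(J+2\eps)^2\le\eps$. Let $\cF_0\subset\dots\subset\cF_M$ with $(\bx,\cF_M)$ independent of $B$, and put $u_i(s)=\mmse(\bx|\cF_i,Y^s)$.
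\begin{enumerate}
\item[(a)] Suppose that $\int_s^t(u_i-u_{i+1})\le J\,(u_i(s)-u_i(t))+\eps u_i(s)$ for all $i<M$ and $0\le s<t$. Then for $\delta>2\eps$,
\[
u_M(0)\ge(1-2\eps/\delta)\,u_0\big((J+\delta)M\big).
\]
\item[(b)] Suppose that $\eps<J$ and $\big|\int_s^\infty(u_i-u_{i+1})-Ju_i(s)\big|\le\eps u_i(s)$ for all $i<M$ and $s\ge0$. Then for integers $0\le n<M$,
\[
u_M(0)\le\Big(1+\frac{3\eps M}{(J-\eps)(M-n)}\Big)\,u_0\big((J-\eps)n\big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The quantity $u_i(s)$ is non-increasing in both $i$ and $s$. Every conditional covariance has operator norm at most $d^2$, so $u_i'\ge-d^2u_i$ by Theorem \ref{immse}. Thus $u_i(s+t)\ge(1-d^2t)u_i(s)$, and
\begin{equation}\label{slow}
\int_s^{s+J+2\eps}u_i\ \ge\ (J+\eps)\,u_i(s).
\end{equation}

(a) The hypothesis, \eqref{slow} and monotonicity give
\[
\int_s^tu_{i+1}\ \ge\ \int_s^tu_i-(J+\eps)u_i(s)+Ju_i(t)\ \ge\ \int_{s+J+2\eps}^{t+J}u_i .
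\]
Apply this $M$ times, starting from $[0,\delta M]$. The interval loses length $2\eps$ at each step, so
\[
\delta M\,u_M(0)\ \ge\ \int_0^{\delta M}u_M\ \ge\ \int_{(J+2\eps)M}^{(J+\delta)M}u_0\ \ge\ (\delta-2\eps)M\,u_0\big((J+\delta)M\big).
\]

(b) Put $H_i(s)=\int_s^\infty u_i$, which is finite by Theorem \ref{immse}. The hypothesis, \eqref{slow} and monotonicity give $H_i(s+J+2\eps)\le H_{i+1}(s)\le H_i(s+J-\eps)$. By iteration, $H_0((J+2\eps)i)\le H_i(0)\le H_0((J-\eps)i)$. Summing the hypothesis at $s=0$ over $n\le i<M$, we get
\[
(J-\eps)(M-n)\,u_M(0)\ \le\ H_n(0)-H_M(0)\ \le\ \int_{(J-\eps)n}^{(J+2\eps)M}u_0 .
\]
The last interval has length $(J-\eps)(M-n)+3\eps M$, and $u_0$ is largest at its left end.
\end{proof}

The third lemma is a routine coarse estimate. It does not require isotropy.

\begin{lem}\label{pilot}
Fix $\rho,T>0$ and $\tau\in\mathbb{R}$, and write $[a]$ for $a$ clipped to $[-T,T]$. Suppose that all $\bx,\bx'\in K$ satisfy $\E\ip{\bphi}{\bx-\bx'}^2\le2\|\bx-\bx'\|^2$, and that
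\begin{equation}\label{clip}
\E\big([\ip{\bphi}{\bx}]-[\ip{\bphi}{\bx'}]\big)^2\ge\rho^2/4\qquad\text{whenever }\|\bx-\bx'\|>\rho .
\end{equation}
There is $c=c(\rho,T,\tau,p)>0$ with the following property. If $\log\cN(K,c)\le cn$, then $n$ bits $b_i=1\{\ip{\bphi_i}{\bx}+\zeta_i>\tau\}$, together with their $\bphi_i$, yield an estimate $\bx_0$ in a fixed finite subset of $K$ such that
\[
\sup_{\bx\in K}\Prob(\|\bx_0-\bx\|>\rho)\le e^{-cn}.
\]
The same conclusion holds for the observation $Y^n$, for real $n>0$ and with $c=c(\rho)$.
\end{lem}

\begin{proof}
The function $F(a)=\Prob(a+\zeta>\tau)$ is strictly increasing. It is Lipschitz by \eqref{regular} and Pinsker's inequality. Put $D(\bx')=\E(F(\ip{\bphi}{\bx})-F(\ip{\bphi}{\bx'}))^2$. If $\|\bx-\bx'\|>\rho$, then by \eqref{clip} the clipped values differ by at least $\rho/4$ with probability at least $3\rho^2/(64T^2)$. Hence $D(\bx')\ge\beta$ for some $\beta=\beta(\rho,T,\tau,p)>0$.

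Let $\bx_0$ minimize $\sum_i(b_i-F(\ip{\bphi_i}{\bx'}))^2$ over a smallest $c$-net. Each summand has mean $D(\bx')$ plus a term that does not depend on $\bx'$. For small $c$, a net point $\bx_1$ nearest to $\bx$ has $D(\bx_1)\le\beta/2$. By Hoeffding's inequality, a given net point farther than $\rho$ from $\bx$ does at least as well as $\bx_1$ with probability at most $e^{-n\beta^2/8}$. A union bound gives the claim.

For $Y^n$, maximize the likelihood over the net. The corresponding probability is at most $\exp(-n(\rho-c)^2/8)$ by the Gaussian tail bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
It suffices to treat small $\delta$ and to prove the claims with $O(\delta)$ in place of $\delta$, where implied constants depend only on $p$ and $Q$. Put $\eps=\delta^2$. Choose $\eta$ so small that Lemma \ref{one} applies, $C_1\eta\le\eps$, and $J_{f^*}\ge J_Q-\eps$ on $[-\eta,\eta]$. Then choose $\rho>0$ with $2\rho\le r(\eta)$ and $4\rho^2(J_\infty+1)^2\le\eps$. For $\bx_0\in K$ write $K(\bx_0)=\{\bx\in K:\|\bx-\bx_0\|\le\rho\}$.

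\emph{One step.} Fix a scheme and a prior on $K(\bx_0)$. Let $\cF_i$ be generated by the shared randomness and the pairs $(\bphi_j,y_j)$ with $j\le i$. Define $u_i$ as in Lemma \ref{transport}, so that $u_0$ is the Bayes risk of denoising. Fix $i<M$ and $0\le s<t\le\infty$, where $Y^\infty$ reveals $\bx$. Let $\bx'$ and $\bx''$ be two replicas given $(\cF_i,Y^s)$, and put
\[
\bD=\E[\bx|\cF_i,Y^t]-\E[\bx|\cF_i,Y^s],\qquad\text{so that}\qquad\E\|\bD\|^2=u_i(s)-u_i(t).
\]
Drop the index $i+1$ from $\bphi$, $f$ and $y$, and let $a=\ip{\bphi}{\bx}$. The vector $\bphi$ is independent of $(\bx,\bx',\bx'',\cF_i,Y^\infty)$. By Theorem \ref{immse},
\[
\int_s^t(u_i-u_{i+1})=2I(a;y|\cF_i,Y^s,\bphi)-2I(a;y|\cF_i,Y^t,\bphi).
\]
Conditioning also on $\bx''$ changes neither term, so we may apply \eqref{exp2} with $b=\ip{\bphi}{\bx''}$. By \eqref{F1},
\[
\E\,\psi(a-b)\le(\eps+C_1\eta)\,\E\|\bx-\bx''\|^2\le4\eps u_i(s).
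\]
We obtain
\begin{equation}\label{step}
\Big|\int_s^t(u_i-u_{i+1})-\E\big[J_f(\ip{\bphi}{\bx''})\ip{\bphi}{\bD}^2\big]\Big|\le8\eps\,u_i(s).
\end{equation}

\emph{Lower bound.} By \eqref{JQ} and isotropy, the expectation in \eqref{step} is at most $J_Q(u_i(s)-u_i(t))$. Lemma \ref{transport}(a), with $10\eps$ in place of $\eps$, gives $u_M(0)\ge(1-20\delta)u_0((J_Q+\delta)M)$. The worst-case error of any decoder is at least $u_M(0)$. Taking the supremum over priors,
\[
R_Q(K,M)\ge(1-20\delta)\sup_{\bx_0\in K}G\big(K(\bx_0),(J_Q+\delta)M\big).
\]
In the denoising problem, we may spend time $\delta M$ on the estimate $\bx_0$ of Lemma \ref{pilot}, and then use the later increments of $Y$, which are independent of it. Under \eqref{size} this gives
\begin{equation}\label{localize}
G(K,s+\delta M)\le\sup_{\bx_0\in K}G(K(\bx_0),s)+4e^{-c\delta M}.
\end{equation}
The left inequality in \eqref{equiv} follows.

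\emph{Upper bound.} Condition \eqref{F2} and the triangle inequality give \eqref{clip} with $T=1/r(\rho^2/16)$. Compute $\bx_0$ from the signs of the first $\lceil\delta M\rceil$ measurements by Lemma \ref{pilot}. The other $M'$ pairs $(\bphi_i,\zeta_i)$ are independent of $\bx_0$. So, at a cost of $4e^{-c\delta M}$, it suffices to fix $\bx_0$ and bound the minimax risk over $K(\bx_0)$ for $M'$ measurements with $f_i(z)=f^*(z-\ip{\bphi_i}{\bx_0})$.

Take any prior on $K(\bx_0)$. For $t=\infty$, the expectation in \eqref{step} equals
\[
\tfrac12\,\E\big[J_{f^*}(\ip{\bphi}{\bx''-\bx_0})\,\ip{\bphi}{\bx-\bx'}^2\big].
\]
This is at most $J_Qu_i(s)$. By \eqref{F1} with $\bh=\bx-\bx'$ and $\bh'=\bx''-\bx_0$, it is at least $(J_Q-\eps)(1-\eta)u_i(s)\ge(J_Q-2\eps)u_i(s)$. So Lemma \ref{transport}(b) applies with $10\eps$ in place of $\eps$. Taking $n=\lfloor(1-\delta)M'\rfloor$, the Bayes risk is at most
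\[
(1+O(\delta))\,G\big(K,(J_Q-O(\delta))M\big).
\]
The minimax theorem now gives the right inequality in \eqref{equiv}.

\emph{Star-shaped sets.} Here
\begin{equation}\label{scaling}
s\,G(K,s)=G(\sqrt s\,K,1)\quad\text{is non-decreasing in }s .
\end{equation}
So changing $s$ by a factor $1+O(\delta)$ changes $G(K,s)$ by a factor $1+O(\delta)$. If $K\subset\rho B_2$, we take $\bx_0=0$ in both localization steps, and no exponential terms arise. Otherwise $K$ contains a segment of length $\rho$. Then \eqref{scaling} gives $G(K,s)\ge G(K,1)/s\ge c(\rho)/s$ for $s\ge1$, and the exponential terms are at most $\delta\,G(K,J_QM)$ for large $M$. This proves \eqref{star}.
\end{proof}

\begin{rmk}[Comparison with the quantizer of \cite{Gu}]
That quantizer minimizes $\E(f(g)-g)^2$ subject to $\E f(g)g=1$. Under this constraint the objective is $\E f(g)^2-1$, and the Cauchy--Schwarz inequality gives
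\[
\E f(g)^2\ge\frac1{\E(\E[g|f(g)])^2}\ge\frac1{1-e_Q}.
\]
Equality holds for the Lloyd-Max quantizer divided by $1-e_Q$. For Gaussian noise, $f^*$ has these same cells, scaled to the noise. Once centered at a coarse prediction of the measurement, they are therefore optimal in the sense of Theorem \ref{main}.
\end{rmk}

\subsection{Unit norm signals and a fixed quantizer}

We now return to the setting of \cite{Gu}, with noise added before quantization. The matrix is Gaussian, $\|\bx\|=1$, and there is no feedback: all $f_i$ equal one function $f$ whose cells are $Q$ intervals, $2\le Q<\infty$. Let $R_f(K,M)$ be the minimax risk, and put $\bar J_f=\E J_f(g)>0$.

\begin{thm}\label{fixed}
Let the noise be regular, $\bphi\sim N(0,I_N)$, $K\subset S^{N-1}$ and $0<\delta<1$. There is $C=C(\delta,p,f)$ such that \eqref{size} implies \eqref{equiv} with $R=R_f(K,M)$ and $J=\bar J_f$. For the left inequality, $C$ does not depend on $f$.
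\end{thm}

\begin{proof}
We keep the notation of the previous proof, omitting the condition on $J_{f^*}$. Then $\eta$ and $\rho$ do not depend on $f$, and \eqref{step} holds. Split $\bD$ into its components parallel and orthogonal to the unit vector $\bx''$. Averaging over $\bphi$ alone gives
\[
\E_{\bphi}\big[J_f(\ip{\bphi}{\bx''})\ip{\bphi}{\bD}^2\big]=\bar J_f\|\bD\|^2+\big(\E[J_f(g)g^2]-\bar J_f\big)\ip{\bD}{\bx''}^2 .
\]
The last coefficient is at most $J_\infty$ in absolute value. Since $\|\bx\|=\|\bx'\|$,
\[
|\ip{\bx-\bx'}{\bx''}|=\big|\ip{\bx-\bx'}{\bx''-\tfrac12(\bx+\bx')}\big|\le2\rho\|\bx-\bx'\| .
\]
By Jensen's inequality, $\E\ip{\bD}{\bx''}^2\le\frac12\E\ip{\bx-\bx'}{\bx''}^2\le4\rho^2u_i(s)$. So \eqref{step} becomes
\[
\Big|\int_s^t(u_i-u_{i+1})-\bar J_f\,\big(u_i(s)-u_i(t)\big)\Big|\le9\eps\,u_i(s).
\]
Both parts of Lemma \ref{transport} now apply with $J=\bar J_f$. Only part (b) requires $\delta$ to be small in terms of $f$. We finish as before, using a threshold $\tau$ of $f$ for the bits in Lemma \ref{pilot}.
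\end{proof}

\begin{rmk}[Comparison with the Lasso criterion]
An interval quantizer that nearly maximizes $\bar J_f$ is thus nearly optimal in its class, for all $K\subset S^{N-1}$ satisfying \eqref{size} at once. The leading term in the Lasso bound of \cite{PV} is governed instead by $\mu^2/\sigma^2$, where $\mu=\E[f(g+\zeta)g]$ and $\sigma^2=\E(f(g+\zeta)-\mu g)^2$. Gaussian integration by parts gives $\mu=\E[f(g+\zeta)\ell(\zeta)]$. By the Cauchy--Schwarz inequality, $\mu^2\le\bar J_f\,\E\Var(f(g+\zeta)|g)\le\bar J_f\sigma^2$. The Lasso criterion is therefore a lower bound for the minimax criterion.
\end{rmk}

\subsection{Deterministic matrices}

For star-shaped sets, the matrix need not be random. We use a restricted isometry property that survives the deletion of rows, called democracy in \cite{LBDB}.

\begin{defn}
A matrix $\bPhi$ with rows $\bphi_1,\dots,\bphi_M\in\mathbb{R}^N$ is \emph{$(\eps,\gamma)$-democratic} on $K$ if
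\[
(1-\eps)\|\bh\|^2\le\frac1M\sum_{i\in S}\ip{\bphi_i}{\bh}^2\le(1+\eps)\|\bh\|^2\qquad\text{for all }\bh\in K-K\text{ and }|S|\ge(1-\gamma)M .
\]
\end{defn}

Define $R_Q(K,\bPhi)$ like $R_Q(K,M)$, but with the matrix fixed. The quantizers may now depend on all of $\bPhi$, and the shared randomness may decide the order in which the rows are read.

\begin{thm}\label{determ}
Let the noise be regular, $2\le Q\le\infty$ and $0<\delta<1$. There is $\eps=\eps(\delta,Q,p)>0$, and for each $\gamma\in(0,1)$ there is $C=C(\delta,\gamma,Q,p)$, with the following property. If $K$ is star-shaped, $\bPhi$ is $(\eps,\gamma)$-democratic on $K$, and \eqref{size} holds, then
\[
|R_Q(K,\bPhi)-G(K,J_QM)|\le\delta\,G(K,J_QM).
\]
\end{thm}

\begin{proof}
Again we take $\delta$ small and prove the claim with $O(\delta)$. Put $\eps=\delta^3$. Choose $\eta$, and enlarge $C_1$, so that Lemma \ref{one} holds both for $\zeta$ and for $N(0,1/J_Q)$ noise. We also require $C_0\eta^2\le\eps$ and $J_{f^*}\ge J_Q-\eps$ on $[-\eta,\eta]$. Let $\rho^2=\gamma\eta^2/32$.

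If $\bh'\in K-K$ has norm at most $2\rho$, then at most $\gamma M$ rows have $|\ip{\bphi_i}{\bh'}|>\eta/2$. Democracy then gives
\begin{equation}\label{tail}
\sum_i\ip{\bphi_i}{\bh}^2\,1\{|\ip{\bphi_i}{\bh'}|>\eta/2\}\le2\eps M\|\bh\|^2\qquad\text{for all }\bh\in K-K .
\end{equation}
We also use a continuous form of the iteration in Lemma \ref{transport}. Suppose that a $C^1$ function $V(\theta,s)$ satisfies $\lambda_-(-\partial_sV)\le-\partial_\theta V\le\lambda_+(-\partial_sV)$ with $\lambda_\pm\ge0$. Differentiating along line segments gives
\begin{equation}\label{lines}
V(0,s+\lambda_+\theta)\le V(\theta,s)\le V(0,s+\lambda_-\theta).
\end{equation}
Below, the prior is supported on some $K(\bx_0)$, and $u_0(s)=\mmse(\bx|Y^s)$.

\emph{Lower bound.} Condition on the shared randomness, which fixes the order of the rows. Let $z_i=\ip{\bphi_i}{\bx}+g_i/\sqrt{J_Q}$ with independent standard normal $g_i$. Put $s=\delta M$, and define
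\[
\cH_i=(y_1,\dots,y_i,z_{i+1},\dots,z_M),\qquad A(\cH)=\int_s^{2s}\mmse(\bx|\cH,Y^t)\,dt .
\]
Let $\cG_i$ be $\cH_i$ without $y_i$, which is also $\cH_{i-1}$ without $z_i$. It determines $f_i$. Let $\bx''$ be a replica given $Y^s$ alone, and put
\[
d_i=\E\ip{\bphi_i}{\E[\bx|\cG_i,Y^{2s}]-\E[\bx|\cG_i,Y^s]}^2,\qquad \psi_i=\E\,\psi(\ip{\bphi_i}{\bx-\bx''}).
\]
Theorem \ref{immse} and \eqref{exp2}, with $b=\ip{\bphi_i}{\bx''}$, give
\[
A(\cG_i)-A(\cH_i)\le J_Qd_i+2\psi_i,\qquad A(\cG_i)-A(\cH_{i-1})\ge J_Qd_i-2\psi_i .
\]
Subtract, sum over $i$ and use \eqref{tail}. This gives $A(\cH_M)\ge A(\cH_0)-O(\eps M)\,u_0(s)$.

To bound $A(\cH_0)$, let $Z_\theta=\theta\sqrt{J_Q}\,\bPhi\bx+B'_\theta$ with an independent Brownian motion $B'$. The path $Z^1$ is equivalent to $\cH_0$. Put $V(\theta,t)=2H(\bx|Z^\theta,Y^t)$. By Theorem \ref{immse}, $-\partial_\theta V=J_Q\mmse(\bPhi\bx|Z^\theta,Y^t)$ and $-\partial_tV=\mmse(\bx|Z^\theta,Y^t)$. Writing both in terms of replicas shows that \eqref{lines} applies with $\lambda_\pm=(1\pm\eps)J_QM$. (This step is a case of the monotonicity of information under contractions \cite{AL}.) Hence
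\[
A(\cH_0)=V(1,s)-V(1,2s)\ge\int_{s+\lambda_+}^{2s+\lambda_-}u_0\ge(s-2\eps J_QM)\,u_0(2s+J_QM).
\]
Since $A(\cH_M)\le s\mmse(\bx|\cH_M)$, we conclude that
\[
\mmse(\bx|\cH_M)\ge(1-O(\delta))\,u_0\big((J_Q+2\delta)M\big)-O(\delta^2)\,G(K,\delta M).
\]
By \eqref{scaling}, the last term is $O(\delta)\,G(K,J_QM)$. Take the supremum over priors and over $\bx_0$, and apply \eqref{localize}.

\emph{Upper bound.} Let $\bphi$ be a uniformly random row and let $T=2/\sqrt\gamma$. Since $0\in K$, for any $\bx,\bx'\in K$ clipping affects at most $\gamma M$ rows. So democracy gives \eqref{clip}. Compute $\bx_0$ from the signs of $\lfloor\gamma M\rfloor$ measurements chosen at random without replacement. Lemma \ref{pilot} still applies: by Maclaurin's inequality, sampling without replacement does not increase the moment generating function in Hoeffding's bound.

Now fix $\bx_0$ and the set of remaining rows, over which all sums below run. Put $a_i=\ip{\bphi_i}{\bx-\bx_0}$ and $y_i=f^*(a_i+\zeta_i)$. Let $S$ contain each remaining row independently with probability $\theta$. Let $\cG=(S,y_S,Y^s)$, and now let $\cG_i=(S\setminus\{i\},y_{S\setminus\{i\}},Y^s)$. The function $V(\theta,s)=2H(\bx|\cG)$ is a polynomial in $\theta$, and
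\[
-\partial_sV=u:=\mmse(\bx|\cG),\qquad-\partial_\theta V=\sum_i2I(a_i;y_i|\cG_i).
\]
With replicas $a_i',a_i''$ given $\cG_i$, define
\[
v_i=\mmse(a_i|\cG_i),\qquad t_i=\E\big[(a_i-a_i')^2;\ \max(|a_i|,|a_i'|,|a_i''|)>\eta/2\big].
\]
Then \eqref{exp1}, with $b=a_i''$, gives
\begin{equation}\label{loo1}
2I(a_i;y_i|\cG_i)=J_Qv_i+O(\eps v_i+t_i).
\end{equation}

Next we show that $y_i$ barely reduces the variance of $a_i$. Let $P_a$ be the law of $f^*(a+\zeta)$, and let $\bar P$ be the law of $y_i$ given $\cG_i$. Conditionally on $\cG_i$, a pair of replicas given $(\cG_i,y_i)$ has the following density with respect to an independent pair:
\[
\int\frac{dP_a}{d\bar P}\frac{dP_{a'}}{d\bar P}\,d\bar P\ \ge\ \Big(\int\sqrt{dP_a\,dP_{a'}}\Big)^2\ \ge\ e^{-\KL(P_a\|P_{a'})}\ \ge\ 1-C_0(a-a')^2 .
\]
This is at least $1-\eps$ when $|a-a'|\le\eta$. Therefore
\begin{equation}\label{loo2}
v_i\ge\mmse(a_i|\cG)\ge\mmse(a_i|\cG_i,y_i)\ge(1-\eps)v_i-t_i .
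\end{equation}

The event $i\notin S$ has probability $1-\theta$ and is independent of $(\bx,\cG_i)$. On it, the posteriors given $\cG_i$ and given $\cG$ agree. Passing to replicas given $\cG$, and using democracy and \eqref{tail}, we get
\[
(1-\theta)\sum_iv_i\le2Mu,\qquad(1-\theta)\sum_it_i\le12\eps Mu,\qquad\Big|\sum_i\mmse(a_i|\cG)-Mu\Big|\le\eps Mu .
\]
Together with \eqref{loo1} and \eqref{loo2}, this shows that $-\partial_\theta V=(J_Q+O(\delta^2))Mu$ for $\theta\le1-\delta$. So \eqref{lines} holds in this range, with $\lambda_\pm=(J_Q\pm O(\delta^2))M$. The Bayes risk from all the remaining rows is $u(1,0)$, and $u$ is non-increasing in $\theta$. Hence
\[
\delta\lambda_-\,u(1,0)\le V(1-2\delta,0)-V(1-\delta,0)\le\int_{(1-2\delta)\lambda_-}^{(1-\delta)\lambda_+}u_0 .
\]
It follows that $u(1,0)\le(1+O(\delta))\,G(K,(J_Q-O(\delta))M)$. By the minimax theorem, the minimax risk over $K(\bx_0)$ obeys the same bound.

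In both bounds, the shifts in $J_Q$ and the exponential terms are removed as in the last step of the proof of Theorem \ref{main}.
\end{proof}

\subsection{Necessity of the Lindeberg condition}

The case $\bh'=\bh$ of \eqref{F1} is Lindeberg's condition. It is needed already for sets of two points.

\begin{prop}
Let the noise be regular, $\bphi$ isotropic and $2\le Q<\infty$. Suppose that for every $\delta\in(0,1)$ there is $C$ such that the right inequality in \eqref{equiv}, with $R=R_Q$ and $J=J_Q$, holds for all two-point subsets of $K$ and all $M\ge C$. Then \eqref{F1} holds for $\bh'=\bh$, with some modulus.
\end{prop}

\begin{proof}
Otherwise there are $\eta>0$ and pairs $\bx,\bx'\in K$ such that $\bh=\bx-\bx'$ tends to $0$ and $a=\ip{\bphi}{\bh}$ satisfies $\E[a^2;|a|>\eta]>\eta\|\bh\|^2$.

For a $Q$-level quantizer, the curve $b\mapsto(\sqrt{p_j(b)})_j$ lies on the unit sphere and has speed at most $\sqrt{J_Q}/2$. Given the past and $\bphi$, the two laws of the next output therefore have Hellinger affinity at least $\cos\alpha$, where $\alpha=\min(\sqrt{J_Q}|a|/2,\pi/2)$. So in any scheme, the laws $P,P'$ of all the data have affinity at least $(\E\cos\alpha)^M$. We have $2(1-\cos\alpha)\le J_Qa^2/4$, and the ratio of the two sides is bounded away from $1$ on $|a|>\eta$. Hence $2\E(1-\cos\alpha)\le(1-c)J_Q\|\bh\|^2/4$ for some fixed $c\in(0,1)$.

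Take $M=\lfloor4c/(J_Q\|\bh\|^2)\rfloor$. By the Cauchy--Schwarz inequality, the Bayes risk for the uniform prior on $\{\bx,\bx'\}$ is
\[
\frac{\|\bh\|^2}4\int\frac{2\,dP\,dP'}{dP+dP'}\ \ge\ \frac{\|\bh\|^2}4(\E\cos\alpha)^{2M}\ \ge\ \frac{\|\bh\|^2}4\,(1-c+c^2).
\]
On the other hand, a linear estimator gives $G(\{\bx,\bx'\},s)\le\|\bh\|^2/(4+s\|\bh\|^2)$. Insert both bounds in \eqref{equiv}, divide by $\|\bh\|^2/4$, and let $\bh\to0$ and then $\delta\to0$. We obtain $1-c+c^2\le1/(1+c)$, that is, $c^3\le0$. This is a contradiction.
\end{proof}

\section{Examples}

Under the hypotheses of Theorem \ref{main}, quantization multiplies the number of measurements needed by $J_\infty/J_Q$, in the sense of \eqref{equiv}. The table lists this factor. The Gaussian row uses the values of $e_Q$ in \cite{Max}. For logistic noise the score is uniformly distributed, so $J_Q=(1-Q^{-2})J_\infty$. For Laplace noise the score takes two values, so one bit loses nothing.

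\begin{center}
\begin{tabular}{l|ccccc}
$Q$ & 2 & 3 & 4 & 8 & 16\\ \hline
Gaussian & $\pi/2$ & 1.235 & 1.133 & 1.036 & 1.010\\
Logistic & $4/3$ & 1.125 & 1.067 & 1.016 & 1.004\\
Laplace & 1 & 1 & 1 & 1 & 1
\end{tabular}
\end{center}

Known denoising risks now give exact constants for quantized Compressed Sensing.

\begin{cor}
Fix a regular noise, $2\le Q\le\infty$, $q>2$ and $L$. Let $K$ consist of the $k$-sparse vectors in the unit ball of $\mathbb{R}^N$. If $k/N\to0$ and $k\log(N/k)/M\to0$, then, uniformly over isotropic ensembles satisfying \eqref{moment},
\[
R_Q(K,M)=(2+o(1))\,\frac{k\log(N/k)}{J_QM}.
\]
\end{cor}

\begin{proof}
At unit noise level, the denoising risk of the $k$-sparse vectors is $(2+o(1))k\log(N/k)$. The lower bound already holds for vectors with entries of size at most $\sqrt{2\log(N/k)}$ \cite[Ch.~8]{Johnstone}. These vectors eventually lie in $\sqrt{J_QM}\,K$. Also $\log\cN(K,c)\le k\log(3eN/(ck))$ for $c<1$, so \eqref{size} eventually holds for each $\delta$. Now apply \eqref{star} and \eqref{scaling}.
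\end{proof}

For one bit and $N(0,\nu)$ noise, this risk is $(\pi+o(1))\,\nu k\log(N/k)/M$.

Finally, fix $0<\beta\le1$, and let $K$ be the class of functions $[0,1]^n\to[-1,1]$ that are $\beta$-H\"older with a given constant. This class is flat, star-shaped and totally bounded. So $R_Q(K,M)/G(K,J_QM)\to1$ as $M\to\infty$, for every regular noise and every $2\le Q\le\infty$. In contrast with \cite{BL,GN}, the smoothness $\beta$ may be arbitrarily small.

\section{Conclusion}

For regular noise, flat pairs $(K,\bphi)$ and $M$ satisfying \eqref{size}, optimal recovery from quantized measurements splits into two separate problems. The signal set enters only through its denoising risk. The quantizer enters only through one number, which is maximized by Lloyd-Max quantization of the score. The same holds for democratic matrices when $K$ is star-shaped. For a fixed interval quantizer, Gaussian matrices and unit norm signals, the number is the mean Fisher information.

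Our constants depend on the noise law. The noiseless model, in which feedback gives exponentially small error for sparse signals \cite{BFNPW}, is not covered. Nor are ensembles that concentrate some differences of signals on few measurements, such as Fourier measurements with growing sparsity and $M$ of near-minimal order. The optimal decoders come from the minimax theorem, and we do not know for which $K$ they can be replaced by efficient ones.

\end{document}
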